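# Pointwise and Hausdorff optimal Bayesian reconstruction of inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afkham, Knudsen, Rasmussen and Tarvainen proved that Hölder continuous push-forwards of Gaussian priors give posterior contraction in $L^2$ for nonlinear inverse problems. For an inclusion, this controls the misclassified volume. We prove a local form of their theorem, which controls the position of the boundary at every point. For Whittle–Matérn priors, and under localized versions of their conditions, the posterior contracts at the minimax rate pointwise and in the supremum norm. The likelihood need not be differentiable, the truth may lie outside the Cameron–Martin space, and the pointwise result includes unscaled priors. For star-shaped inclusions with $C^\alpha$ boundary in quantitative photoacoustic tomography, we obtain the exact minimax Hausdorff rate $(\log n/n)^{\alpha/(\alpha+d-1)}$ in dimensions $d=2,3$.

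## 1. Introduction

Locating the boundary of an inclusion, such as a tumour in tissue or a void in a material, is a basic task in imaging. A common Bayesian model writes the image as $\gamma=\Phi(\theta)$, where the Gaussian random field $\theta$ describes the boundary. The data are $\mathcal G(\gamma)$, for a forward map $\mathcal G$, corrupted by noise of size $n^{-1/2}$.

Afkham, Knudsen, Rasmussen and Tarvainen [1], building on [2, 3], gave a frequentist guarantee for this approach. Suppose that $\Phi$ and $\mathcal G$ are conditionally Hölder continuous with exponents $\zeta$ and $\eta$, and that $\mathcal G^{-1}$ has modulus of continuity $f$. Suppose also that the truth lies in the Cameron–Martin space of the prior, which embeds in $H^\delta$ over an $m$-dimensional domain. Their Theorem 3.1 shows that a suitably scaled prior gives contraction in $L^2$ at the rate
$$f\big(Cn^{-\eta\zeta\delta/(2\eta\zeta\delta+m)}\big).$$

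Such a bound says little about the worst boundary error. For a planar inclusion with $\delta=2$ in photoacoustic tomography, it bounds the misclassified area by $n^{-2/3}$. This leaves room for $C^2$ protrusions of height $n^{-4/9}$, whereas the minimax Hausdorff rate for a directly observed $C^2$ edge is $(\log n/n)^{2/3}$, see [4].

Other Bayesian results on boundaries also use an integrated loss [5, 6, 7]. So do the recent adaptive results for nonlinear inverse problems [8] and the two-stage method for photoacoustic tomography in [9]. Sharp posterior rates in the supremum norm have been obtained from conjugacy or product structure [10, 11], or from a quadratic expansion of the log-likelihood [12, 13]. These tools are not available for a sharp inclusion, since $\Phi$ is then only $\frac12$-Hölder continuous. To our knowledge, no minimax posterior contraction rate in the Hausdorff distance has been proved for Gaussian boundary priors, even with direct observations.

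This paper makes the following contributions.

- We prove a local posterior consistency theorem for every exponent $0<\zeta\le1$ (Theorem 3.1). It gives an exponential tail bound for the posterior error at each point. It covers the scaling of [1] as well as unscaled priors.
- We deduce the minimax rates $n^{-\alpha/(2\zeta\alpha+m)}$ at a point and $(\log n/n)^{\alpha/(2\zeta\alpha+m)}$ in the supremum norm. A data-driven choice of the prior amplitude attains the latter without knowledge of the smoothness $\alpha$.
- We verify the conditions for star-shaped inclusions, for deformations of a template of any topology, and for the photoacoustic problem of [1].

Our hypotheses are more restrictive than those of [1] in two respects. The prior is of Whittle–Matérn type, and the continuity and stability estimates must hold locally in space. This excludes level set parametrizations and smoothing forward maps.

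The proof rescales around a hypothetical peak of the error and finds a local shift that increases the posterior density. It borrows three ideas from elliptic regularity theory: blow-up combined with a Liouville theorem [14], quasi-minima [15] and hole-filling [16]. The noise is handled through the stability of Gibbs weights under perturbations of the data, an idea familiar from [17]. The preliminary global estimate follows [3, 18, 19], and the lower bounds are of classical type [4].

Section 2 describes the setting and two bounds on posterior mass. Section 3 contains the main theorem. Sections 4 and 5 treat inclusions and photoacoustic tomography, and Section 6 concludes. Two analytic lemmas are proved in the appendices.

Throughout, $C$ and $c$ are positive constants that may change from line to line. We write $|B|$ for the volume of a set and $B_r$ for the open ball of radius $r$ about the origin of $\mathbb R^m$.

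## 2. The Bayesian setting

Let $D\subset\mathbb R^d$ be a bounded domain, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(D)$. Put $L^2_\Lambda(D)=\{\gamma\in L^2(D):\Lambda^{-1}\le\gamma\le\Lambda\}$. For a continuous map $\mathcal G:L^2_\Lambda(D)\to L^2(D)$ we observe
$$Y=\mathcal G(\gamma_0)+n^{-1/2}W,$$
where $W$ is Gaussian white noise on $L^2(D)$.

Let $\mathcal X$ be a smooth compact Riemannian manifold of dimension $m\geq1$, without boundary and possibly disconnected. We write $\operatorname{dist}$ for the geodesic distance truncated at $1$, and $B(z,r)$ for its closed balls. The parametrization is a continuous map $\Phi:\Theta=C(\mathcal X)\to L^2_\Lambda(D)$, and $\gamma_0=\Phi(\theta_0)$.

Fix real numbers $\delta>m/2$ and $\varkappa>0$, and put $\mathcal L=(\varkappa^2-\Delta)^\delta$. The prior $\Pi$ is the centred Gaussian measure on $\Theta$ with covariance $\tau^2\mathcal L^{-1}$. Its Cameron–Martin space is $H^\delta(\mathcal X)$.

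With $G(\theta)=\mathcal G(\Phi(\theta))-\mathcal G(\gamma_0)$, the posterior is
$$\Pi(E|Y)=\frac{\int_Ep\,d\Pi}{\int_\Theta p\,d\Pi},\qquad p(\theta)=\exp\Big(\sqrt n\,W(G(\theta))-\frac n2\|G(\theta)\|^2\Big),$$
where $p$ is taken jointly measurable, see [1, Section 2]. We state our results for the probability measure
$$\bar\Pi(E)=\mathbb E\,\Pi(E|Y),$$
the expectation being over the noise.

### 2.1. Posterior consistency

We first record a version of the testing argument of [3].

**Lemma 2.1.** *Let $0<r\le r'$ and let $A\subset\Theta$ be Borel. Suppose that $\Pi(\|G\|\le r)\ge e^{-nr^2}$, that $\Pi(A^c)\le e^{-4nr^2}$, and that $G(A)$ is covered by at most $e^{nr'^2}$ balls of radius $r'$. Then*
$$\bar\Pi\big(A^c\cup\{\|G\|>8r'\}\big)\le4e^{-nr^2/2}.$$

*Proof.* Jensen's inequality on $\{\|G\|\le r\}$ gives $\int p\,d\Pi\ge\exp(-\frac32nr^2+\sqrt nW(\bar G))$ for a fixed $\bar G$ of norm at most $r$. Hence $\int p\,d\Pi\ge e^{-5nr^2/2}$ outside an event of probability $e^{-nr^2/2}$.

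Let $T$ be the event that $W(y_j)>3\sqrt n\,r'\|y_j\|$ for some centre $y_j$ of the cover with $\|y_j\|\ge7r'$. Its probability is at most $e^{-7nr'^2/2}$. If $\theta\in A$ and $\|G(\theta)\|>8r'$, then one such centre satisfies $\langle G(\theta),y_j\rangle\ge6r'\|y_j\|$. Since $p(\theta)$ is the density of the shift of $W$ by $\sqrt nG(\theta)$, we get $\mathbb E[p(\theta)1_{T^c}]\le e^{-9nr'^2/2}$. On $A^c$ we use $\mathbb Ep(\theta)=1$. Adding the four contributions proves the claim. ∎

### 2.2. Comparison by shifts

The local argument uses the following replacement for Lemma 2.1. For $v\in C^\infty(\mathcal X)$ put
$$c_v(\theta)=\tau^{-2}\int_{\mathcal X}\Big(\theta-\frac v2\Big)\mathcal Lv,\qquad g_v(\theta)=G(\theta)-G(\theta-v),$$
$$\mathcal D_v(\theta)=c_v(\theta)+\frac n2\big(\|G(\theta)\|^2-\|G(\theta-v)\|^2\big).$$
Thus $\mathcal D_v(\theta)$ is the noise-free gain in log-posterior density when $\theta$ is replaced by $\theta-v$. For $S\subset\Theta$ and $k\in L^2(D)$ put
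$$N_S(k)=\frac n2\|k\|^2+2n\sup_{\theta'\in S}|\langle k,G(\theta')\rangle|.$$

**Lemma 2.2.** *Let $E$ and $S\supset E\cup(E-v)$ be Borel, and let $g_0\in L^2(D)$ and $x,y>0$. Suppose that*
$$\mathcal D_v(\theta)\ge y+3x\quad\text{and}\quad N_S(g_v(\theta)-g_0)\le y\qquad\text{for all }\theta\in E.$$
*Then $\bar\Pi(E)\le2e^{-x}+\exp\big(-x^2/(2n\|g_0\|^2)\big)$. The last term is absent if $g_0=0$.*

*Proof.* We may assume $\Pi(S)>0$. Put $p_S=p/\int_Sp\,d\Pi$. Let $\mathbb P_S$ be the joint law of $(W,\theta)$ when, given $W$, the element $\theta\in S$ has density $p_S$ with respect to $\Pi$. Restricting the denominator of the posterior to $S$ shows that $\bar\Pi(E)\le\mathbb P_S(\theta\in E)$. Define
$$A_1=\mathcal D_v(\theta)-\sqrt nW(g_v(\theta)),\qquad A_2=\sqrt nW(g_v(\theta)-g_0)-y,\qquad A_3=\sqrt nW(g_0).$$
On $E$ their sum is at least $3x$, so one of them is at least $x$.

We have $p(\theta)e^{A_1}=p(\theta-v)e^{c_v(\theta)}$. The Cameron–Martin formula for $\Pi$ therefore gives
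$$\int_Ep_Se^{A_1}\,d\Pi=\int_{E-v}p_S\,d\Pi\le1.$$

Next fix $\theta\in E$ and put $k=g_v(\theta)-g_0$. Shifting $W$ by $\sqrt nk$ multiplies $p(\theta')$ by $e^{n\langle k,G(\theta')\rangle}$. It therefore multiplies $p_S(\theta)$ by at most $\exp(2n\sup_S|\langle k,G\rangle|)$. The Cameron–Martin formula for $W$ gives
$$\mathbb E\big[p_S(\theta)e^{\sqrt nW(k)}\big]\le e^{N_S(k)}\,\mathbb E\,p_S(\theta).$$
Integrating over $E$ yields $\mathbb E_S[1_Ee^{A_2}]\le1$.

Markov's inequality now bounds each of the first two events by $e^{-x}$. Finally, $A_3$ is centred normal with variance $n\|g_0\|^2$. ∎

## 3. Local posterior consistency using parametrizations

We use three conditions. The first two localize Conditions 1 and 2 of [1].

**Condition 1** (on the parametrization $\Phi$). There are $0<\zeta\le1$, $C_\Phi>0$, a Borel set $D'\subset D$ and a Borel map $\pi:D'\to\mathcal X$ with the following properties. Outside $D'$, the image $\Phi(\theta)$ does not depend on $\theta$. For all Borel sets $B\subset\mathcal X$ and all $\theta,\theta'\in\Theta$, we have $|\pi^{-1}B|\le C_\Phi|B|$ and
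$$\int_{\pi^{-1}B}|\Phi(\theta)-\Phi(\theta')|^2\le C_\Phi\int_B|\theta-\theta'|^{2\zeta},\tag{1}$$
$$\int_B\min(1,|\theta-\theta_0|)^{2\zeta}\le C_\Phi\int_{\pi^{-1}B}|\Phi(\theta)-\gamma_0|^2.\tag{2}$$

**Condition 2** (on the forward map $\mathcal G$). There is $C_{\mathcal G}>0$ such that, for all $\gamma_1,\gamma_2\in L^2_\Lambda(D)$, the differences $e=\gamma_1-\gamma_2$ and $\bar e=\mathcal G(\gamma_1)-\mathcal G(\gamma_2)$ satisfy
$$|\bar e|\le C_{\mathcal G}(|e|+\|e\|)\quad\text{and}\quad|e|\le C_{\mathcal G}(|\bar e|+\|\bar e\|)\quad\text{a.e.},\tag{3}$$
$$\|\bar e\|_{L^2(\{e=0\})}\le C_{\mathcal G}\|e\|_{L^1(D)}.\tag{4}$$

In particular, $\mathcal G$ is bi-Lipschitz.

**Condition 3** (on the prior $\Pi$). For some $1\le\nu\le\log n$ and
$$\alpha_*:=\frac{m\delta}{m+\zeta(2\delta-m)}<\alpha\le\delta,$$
the amplitude $\tau$ is given by
$$h=(\nu/n)^{1/(2\zeta\alpha+m)},\qquad\rho=h^\alpha,\qquad\tau=\nu^{-1/2}h^{\alpha-\delta+m/2}.$$

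For $\nu=1$ and $\alpha=\delta$ this is exactly the scaling of [1] with $\eta=1$, and $\rho^\zeta$ is the rate obtained there. For $\nu=1$ and $\alpha=\delta-m/2$ we have $\tau=1$, so the prior does not depend on $n$.

Let $\mathcal S_\alpha(M)$ be the set of $\theta_0$ such that for each $0<\ell\le1$ there is $\theta_\ell\in C^\infty(\mathcal X)$ with
$$\|\theta_0-\theta_\ell\|_\infty+\ell^\delta\|\theta_\ell\|_{H^\delta}+\ell^{2\delta}\|\mathcal L\theta_\ell\|_\infty\le M\ell^\alpha.\tag{5}$$
Littlewood–Paley truncation at frequency $1/\ell$ shows that, for $\alpha<\delta$, every ball of $C^\alpha$ or of $H^{\alpha+m/2}$ lies in some $\mathcal S_\alpha(M)$. For $\alpha=\delta$ the same holds for balls of $C^\delta\cap H^\delta$.

**Theorem 3.1.** *Suppose that Conditions 1–3 hold and that $\theta_0\in\mathcal S_\alpha(M)$. Put $q=2\zeta+m(1-\zeta)/\delta$. There are $C_1,C,c>0$ such that for $n\ge C$ the set*
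$$U=\{\theta:\|\theta-\theta_0\|_\infty\le1,\ \|\Phi(\theta)-\gamma_0\|\le C_1\rho^\zeta\}$$
*satisfies $\bar\Pi(U^c)\le e^{-n^c}$, and for every $z\in\mathcal X$ and $\lambda\ge C$,*
$$\bar\Pi\Big(\theta\in U:\ \sup_{B(z,h)}|\theta-\theta_0|\ge\lambda\rho\Big)\le C\exp(-c\nu\lambda^q).\tag{6}$$
*The constants do not depend on $\nu$. They depend on $\theta_0$ only through $M$ and $C_\Phi$, and on $\alpha$ only through a positive lower bound for $\alpha-\alpha_*$.*

*Proof.* The first claim is Lemma 3.5 below. To each $\lambda\ge1$ we attach an amplitude, a length and an energy:
$$a=\lambda\rho,\qquad\ell=\lambda^{(1-\zeta)/\delta}h,\qquad b=\nu\lambda^q.\tag{7}$$
Writing $w=\theta-\theta_0$, define
$$E(z,\lambda)=\Big\{\theta\in U:\ \sup_{B(z,\ell)}|w|\ge a,\quad|w|\le2a\big(1+\operatorname{dist}(\cdot,z)/\ell\big)^{1/8}\text{ on }\mathcal X\Big\}.$$
Lemma 3.10 shows that $\bar\Pi(E(z,\lambda))\le Ce^{-cb}$ for $C\le\lambda\le1/\rho$.

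Let $a_j,\ell_j$ correspond to $\lambda_j=2^j\lambda$, and put $r_j=2^{8j}\ell_j$. Take $\theta$ in the event in (6), and let $j\geq0$ be the largest index with $\sup_{B(z,r_j)}|w|\ge a_j$. This index exists and satisfies $\lambda_j\le1/\rho$, because $r_0\ge h$ and $\|w\|_\infty\le1$.

Fix a cover of $B(z,r_j)$ by at most $C2^{8jm}$ balls $B(z_*,\ell_j)$ with centres in $B(z,r_j)$. On one of them, $\sup|w|\ge a_j$. Given $z'\in\mathcal X$, let $i\ge1$ be minimal with $z'\in B(z,r_{j+i})$. By the maximality of $j$ we have $|w(z')|<2^ia_j$. Since $r_{j+i-1}\ge2^{8(i-1)}r_j$, we also have
$$2^{8(i-1)}\le1+\operatorname{dist}(z',z_*)/\ell_j.$$
Thus $\theta\in E(z_*,\lambda_j)$. The left-hand side of (6) is therefore at most
$$C\sum_{j\ge0}2^{8jm}\exp(-c\nu2^{jq}\lambda^q)\le C\exp(-c\nu\lambda^q).\qquad∎$$

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1, and let $k>0$. The following hold for large $n$, with constants that may depend on $k$.*

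1. *Let $\nu=1$, so that $\rho=n^{-\alpha/(2\zeta\alpha+m)}$. For every $1\le r<\infty$,*
$$\sup_{z\in\mathcal X}\int_U|\theta(z)-\theta_0(z)|^r\,d\bar\Pi\le C_r\rho^r.$$
*Moreover, $\bar\Pi\big(\|\theta-\theta_0\|_\infty>C(\log n)^{1/q}\rho\big)\le n^{-k}$.*
2. *Let $\nu=\log n$. Then*
$$\bar\Pi\big(\|\theta-\theta_0\|_\infty>C(\log n/n)^{\alpha/(2\zeta\alpha+m)}\big)\le n^{-k}.$$

*Proof.* Integrating (6) gives the moment bound. For the other bounds, cover $\mathcal X$ by $Ch^{-m}\le Cn$ balls of radius $h$, and take $\nu\lambda^q$ equal to a large multiple of $\log n$. ∎

The pointwise rate in part 1 and the uniform rate in part 2 cannot be improved by any method.

**Proposition 3.3.** *Assume (1) and (3). Let $\theta_*\in\Theta$, $z\in\mathcal X$, $\epsilon>0$ and*
$$\mathcal T=\{\theta_*+u:\|u\|_{C^\alpha}+\|u\|_{H^{\alpha+m/2}}\le\epsilon\}.$$
*There is $c>0$ such that, for large $n$ and every estimator $\hat\theta$,*
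$$\sup_{\theta_0\in\mathcal T}\mathbb P\big(|\hat\theta(z)-\theta_0(z)|\ge cn^{-\alpha/(2\zeta\alpha+m)}\big)\ge c,$$
$$\sup_{\theta_0\in\mathcal T}\mathbb P\big(\|\hat\theta-\theta_0\|_\infty\ge c(\log n/n)^{\alpha/(2\zeta\alpha+m)}\big)\ge c.$$

*Proof.* Take $J\asymp h^{-m}$ disjointly supported smooth bumps $u_i$ of width $h$ and height $t\rho$, with $u_1$ centred at $z$. For small $t$ we have $\theta_*+u_i\in\mathcal T$. The Kullback–Leibler divergence between the laws of $Y$ under $\theta_*+u_i$ and $\theta_*$ is at most
$$Cn\int|u_i|^{2\zeta}\le Ct^{2\zeta}\nu.$$
For $\nu=1$ it is bounded, so every test between $\theta_*$ and $\theta_*+u_1$ errs with probability at least $c$. For $\nu=\log n$ and small $t$ it is at most $\frac1{10}\log J$, so by Fano's inequality every rule for identifying $i$ errs with probability at least $c$. See [20, Theorems 2.2 and 2.5]. The hypotheses are $t\rho$-separated in the respective losses. ∎

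The amplitude can be selected from the data by Lepski's principle [21]. Fix $M$, $C_\Phi$ and $\alpha_-\in(\alpha_*,\delta)$, and take the grid of mesh $1/\log n$ in $[\alpha_-,\delta]$ starting at $\alpha_-$. Let $\Pi_\alpha$ and $\rho_\alpha$ be the prior and the rate for $\nu=\log n$. Let $C_0$ be the constant in Corollary 3.2(2) for $k=3$.

Define $\hat\alpha$ as the largest grid point for which some $\vartheta$, in a fixed countable dense subset of $\Theta$, satisfies
$$\Pi_{\alpha'}\big(\|\theta-\vartheta\|_\infty\le2C_0\rho_{\alpha'}\,\big|\,Y\big)\ge1-1/n\qquad\text{for all grid points }\alpha'\le\hat\alpha.$$
If there is none, put $\hat\alpha=\alpha_-$.

**Corollary 3.4.** *Suppose that Conditions 1 and 2 hold and that $\theta_0\in\mathcal S_\alpha(M)$ for some $\alpha\in[\alpha_-,\delta]$. For large $n$, with probability at least $1-1/n$,*
$$\Pi_{\hat\alpha}\big(\|\theta-\theta_0\|_\infty\le C\rho_\alpha\,\big|\,Y\big)\ge1-1/n.$$

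*Proof.* Let $\alpha_1$ be the largest grid point not exceeding $\alpha$, so that $\rho_{\alpha_1}\le C\rho_\alpha$. The classes $\mathcal S_\alpha(M)$ decrease in $\alpha$. By Markov's inequality, with probability at least $1-1/n$, each posterior with $\alpha'\le\alpha_1$ gives mass at least $1-1/n$ to the ball of radius $C_0\rho_{\alpha'}$ about $\theta_0$.

On this event $\hat\alpha\ge\alpha_1$. The corresponding $\vartheta$ lies within $3C_0\rho_{\alpha_1}$ of $\theta_0$, because two balls of posterior mass above $1/2$ intersect. The claim follows from $\rho_{\hat\alpha}\le\rho_{\alpha_1}$. ∎

### 3.1. Global contraction

**Lemma 3.5.** *For $C_1$ and $n$ large enough, $\bar\Pi(U^c)\le e^{-n^c}$.*

*Proof.* Put $Q=n\rho^{2\zeta}=\nu h^{-m}$. The unit ball of $H^\delta$ has metric entropy $O(\epsilon^{-m/\delta})$ in the supremum norm. By [22, Theorem 1.2], the prior with $\tau=1$ therefore gives mass at least $\exp(-C\epsilon^{-2m/(2\delta-m)})$ to the centred ball of radius $\epsilon\le1$. Since $\rho/\tau\ge h^{\delta-m/2}$, we get $\Pi(\|\theta\|_\infty\le\rho)\ge e^{-CQ}$.

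By (5), $\tau^{-2}\|\theta_h\|_{H^\delta}^2\le M^2Q$. The Cameron–Martin formula then gives
$$\Pi\big(\|\theta-\theta_0\|_\infty\le(M+1)\rho\big)\ge e^{-CQ}.$$
Note that $\tau\sqrt Q=h^{\alpha-\delta}$. By Borell's inequality, as in [18, Theorem 2.1], for every $C'$ there is $C''$ such that
$$A=\{\theta^{(1)}+\theta^{(2)}:\|\theta^{(1)}\|_\infty\le\rho,\ \|\theta^{(2)}\|_{H^\delta}\le C''h^{\alpha-\delta}\}$$
satisfies $\Pi(A^c)\le e^{-C'Q}$. The entropy of $A$ at radius $2\rho$ is $O(h^{-m})$. Since $\|G(\theta)-G(\theta')\|\le C\|\theta-\theta'\|_\infty^\zeta$, Lemma 2.1 applies with $r$ and $r'$ of order $\rho^\zeta$. By (3), outside a set of $\bar\Pi$-measure $4e^{-cQ}$ we have $\theta\in A$ and $\|\Phi(\theta)-\gamma_0\|\le C_1\rho^\zeta$.

It remains to show that $\|w\|_\infty\le1$ for such $\theta$, where $w=\theta-\theta_0$. Let $0<\epsilon<1$. By (2), $|\{|w|>\epsilon\}|\le C_\epsilon\rho^{2\zeta}$. Hence $|w|\le\epsilon$ on at least half of every coordinate ball of radius $r=C'_\epsilon\rho^{2\zeta/m}$.

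The function $w$ is within $C\rho$ of a function of $H^\delta$-norm at most $Ch^{\alpha-\delta}$. Choose a noninteger $\delta'<\delta-m/2$. By Sobolev embedding and Taylor's formula, on each such ball $w$ is within
$$C\big(\rho+r^{\delta'}h^{\alpha-\delta}\big)$$
of a polynomial of degree less than $\delta'$. For $\delta'$ close to $\delta-m/2$ this error tends to zero, because $\alpha>\alpha_*$.

A polynomial of bounded degree is bounded on a ball by a constant times its supremum over any subset of half the measure [23]. Thus $\|w\|_\infty\le C\epsilon+o(1)$, with $C$ independent of $\epsilon$. Choose $\epsilon$ small. ∎

### 3.2. Rescaling around a peak

For the rest of Section 3, fix $z\in\mathcal X$ and $1\le\lambda\le1/\rho$, and write $E=E(z,\lambda)$. With (7) and $s=a^\zeta\ell^{m/2}$, direct calculation using $\alpha\le\delta$ gives
$$ns^2=\tau^{-2}a^2\ell^{m-2\delta}=b\ge1,\qquad\ell^\alpha\le\lambda^{-\zeta}a,\qquad\ell\le\lambda^{-\zeta/\delta}.\tag{8}$$
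The first identity says that the likelihood and the prior charge the same price for a bump of height $a$ and width $\ell$.

From now on, $o(1)$ refers to $\lambda\to\infty$. It is uniform in $n$, $\nu$, $\alpha$, $z$, $\theta_0$ and the elements of $E$. The same uniformity applies to "large $\lambda$".

Identify the tangent space at $z$ isometrically with $\mathbb R^m$, and put
$$\iota(x)=\exp_z(\ell x),\qquad X_\theta=a^{-1}(\theta-\theta_\ell)\circ\iota\in C(\mathbb R^m).$$
By (5) and (8), $\|X_{\theta_0}\|_\infty\le M\lambda^{-\zeta}$. So for large $\lambda$ and $\theta\in E$, the function $X_\theta$ belongs to
$$\mathcal F=\Big\{X\in C(\mathbb R^m):|X(x)|\le3(1+|x|)^{1/8},\ \max_{|x|\le1}|X(x)|\ge\tfrac12\Big\}.$$
For $v\in C_c^\infty(\mathbb R^m)$ and large $\lambda$, let $\hat v=a\,v\circ\iota^{-1}$ in normal coordinates, extended by zero to $\mathcal X$.

**Lemma 3.6** (the likelihood). *There is $K=K(C_\Phi,C_{\mathcal G})\geq1$ with the following property. Fix a ball $B\subset\mathbb R^m$ and $V>0$. Let $v\in C_c^\infty(B)$ with $\|v\|_\infty\le V$, and put $S=E\cup(E-\hat v)$ and $g=g_{\hat v}$. For large $\lambda$ and $\theta,\theta_1\in E$,*
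$$\frac n2\big(\|G(\theta)\|^2-\|G(\theta-\hat v)\|^2\big)\ge b\Big(\frac1K\int_B|X_\theta|^{2\zeta}-K\int_B|X_\theta-v|^{2\zeta}-o(1)\Big),\tag{9}$$
$$N_S(g(\theta))\le Cb,\qquad N_S(g(\theta)-g(\theta_1))\le b\Big(C\sup_B|X_\theta-X_{\theta_1}|^\zeta+o(1)\Big).\tag{10}$$
*Here $C$ and $o(1)$ depend on $v$ only through $B$ and $V$.*

*Proof.* For large $\lambda$, the map $\iota$ is injective on $B$, with Jacobian between $\ell^m/2$ and $2\ell^m$. The set $D_B=\pi^{-1}(\iota B)$ has volume at most $C\ell^m$. By (1), the difference $\Phi(\theta)-\Phi(\theta-\hat v)$ vanishes outside $D_B$ and has norm at most $Cs$. Since $E\subset U$, and both $\rho^\zeta$ and $s$ are $o(a^\zeta)$,
$$\|\Phi(\theta')-\gamma_0\|+\|G(\theta')\|=o(a^\zeta)\qquad\text{for }\theta'\in S.\tag{11}$$

The nonlocal terms in (3) therefore contribute $|D_B|^{1/2}o(a^\zeta)=o(s)$ to norms in $L^2(D_B)$. By (1)–(3), for $\theta',\theta''\in S\cup\{\theta_0\}$ and $\theta\in E$,
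$$\|G(\theta')-G(\theta'')\|_{L^2(D_B)}^2\le s^2\Big(2K\int_B|X_{\theta'}-X_{\theta''}|^{2\zeta}+o(1)\Big),\tag{12}$$
$$\|G(\theta)\|_{L^2(D_B)}^2\ge s^2\Big(\frac2K\int_B|X_\theta|^{2\zeta}-o(1)\Big).\tag{13}$$
In (13) we used $\|\theta-\theta_0\|_\infty\le1$ and $X_{\theta_0}=o(1)$.

Outside $D_B$, estimate (4) and the Cauchy–Schwarz inequality give $\|g(\theta)\|_{L^2(D\setminus D_B)}\le C\ell^{m/2}s$. With (11) this yields
$$\|g(\theta)\|^2_{L^2(D\setminus D_B)}+\big|\langle g(\theta),G(\theta')\rangle_{L^2(D\setminus D_B)}\big|=o(s^2)\qquad\text{for }\theta'\in S.\tag{14}$$

The contribution of $D\setminus D_B$ to the difference of squares in (9) is the inner product there of $g(\theta)$ with $G(\theta)+G(\theta-\hat v)$. It is $o(s^2)$ by (14). On $D_B$ we use (13), and (12) with $\theta'=\theta-\hat v$ and $\theta''=\theta_0$. Since $X_{\theta-\hat v}=X_\theta-v$ on $B$ and $ns^2=b$, this proves (9).

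By (12), $\|G(\theta')\|_{L^2(D_B)}\le Cs$ for $\theta'\in S$. Applying (12) to the pairs $(\theta,\theta_1)$ and $(\theta-\hat v,\theta_1-\hat v)$ gives
$$\|g(\theta)-g(\theta_1)\|_{L^2(D_B)}\le s\Big(C\sup_B|X_\theta-X_{\theta_1}|^\zeta+o(1)\Big).$$
These two bounds and (14) prove (10). ∎

Let $L=(-\Delta)^\delta$ on $\mathbb R^m$. For a Schwartz function $v$ we have $Lv=O((1+|x|)^{-m-2\delta})$, so $\int X\,Lv$ is defined for $X\in\mathcal F$. The next lemma is proved in Appendix A.

**Lemma 3.7** (the prior).

1. *For fixed $v\in C_c^\infty(\mathbb R^m)$ and all $\theta\in E$,*
$$c_{\hat v}(\theta)=b\Big(\int(X_\theta-\tfrac12v)\,Lv+o(1)\Big).$$
2. *For each $r\ge1$ there is $C$ such that the following holds for large $\lambda$. Given $f\in C_c^\infty(B_r)$ with $\|f\|_{H^{-\delta}}\le1$, there is $v\in C_c^\infty(B_{r+1})$ with $\|v\|_\infty\le C$ and*
$$c_{\hat v}(\theta)\ge b\Big(\int X_\theta f-C\Big)\qquad\text{for all }\theta\in E.$$

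### 3.3. Equicontinuity

Fix $0<\beta<\min(1,\delta-m/2)$.

**Lemma 3.8.** *For each integer $j\ge1$ there are $c_j,C_j>0$ such that*
$$I_j(X)=\frac1{|B_j|^2}\iint_{B_j\times B_j}\exp\Big(c_j\frac{|X(x)-X(y)|}{|x-y|^\beta}\Big)dx\,dy$$
*satisfies $\bar\Pi(\theta\in E:I_j(X_\theta)>C_j)\le6e^{-b}$ for large $\lambda$. Moreover, the restrictions of the functions $X\in\mathcal F$ with $I_j(X)\le C_j$ form a precompact subset of $C(\overline{B_j})$.*

*Proof.* Take $f$ and $v$ as in Lemma 3.7(2), with $r=j+1$. By Lemma 3.6, on $E$ we have
$$\mathcal D_{\hat v}(\theta)\ge b\Big(\int X_\theta f-C\Big),\qquad N_S(g_{\hat v}(\theta))\le Cb.$$
Lemma 2.2 with $g_0=0$ gives
$$\bar\Pi\Big(\theta\in E:\int X_\theta f\ge2C+3t\Big)\le2e^{-bt}\qquad\text{for all }t>0.$$
Integrating this tail yields $\int_E\exp(\frac b6\int X_\theta f)\,d\bar\Pi\le3e^{Cb}$.

The difference of the point masses at $x,y\in B_j$ has $H^{-\delta}$-norm at most $C|x-y|^\beta$. For small $c_j$ we may thus take for $f$ a mollification of this difference, multiplied by $\pm6c_j|x-y|^{-\beta}$. Fatou's lemma gives
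$$\int_E\exp\Big(bc_j\frac{|X_\theta(x)-X_\theta(y)|}{|x-y|^\beta}\Big)d\bar\Pi\le6e^{Cb}.$$
Since $b\ge1$, Jensen's inequality implies $\int_EI_j(X_\theta)^b\,d\bar\Pi\le6e^{Cb}$. The first claim follows with $C_j=e^{C+1}$.

For $t>2m/\beta$, a bound on $I_j(X)$ bounds the $W^{\beta/2,t}(B_j)$-seminorm of $X$. That space embeds compactly in $C(\overline{B_j})$. ∎

### 3.4. Removing a peak

For an open ball $B$ and $v\in C_c^\infty(B)$, define the rescaled gain
$$\mathcal J(X,v,B)=\int\Big(X-\frac v2\Big)Lv+\frac1K\int_B|X|^{2\zeta}-K\int_B|X-v|^{2\zeta}.$$
The following Liouville theorem is proved in Appendix B.

**Lemma 3.9.** *Let $X\in C(\mathbb R^m)$ satisfy $|X(x)|\le3(1+|x|)^{1/8}$. If $\mathcal J(X,v,B)\le0$ for all open balls $B$ and all $v\in C_c^\infty(B)$, then $X=0$.*

**Lemma 3.10.** *There are $C,c>0$ such that $\bar\Pi(E)\le Ce^{-cb}$ for $C\le\lambda\le1/\rho$.*

*Proof.* Give $\mathcal F$ the topology of locally uniform convergence. We first show that each $X\in\mathcal F$ has an open neighbourhood $O_X$, independent of $n$, $z$ and $\lambda$, such that for large $\lambda$
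$$\bar\Pi(\theta\in E:X_\theta\in O_X)\le3e^{-c_Xb}.\tag{15}$$

By Lemma 3.9 there are $v$ and $B$ with $\mathcal J(X,v,B)=6\epsilon>0$. The map $\mathcal J(\cdot,v,B)$ is continuous on $\mathcal F$ by dominated convergence. For $\eta>0$ put
$$O_X=\Big\{X'\in\mathcal F:\mathcal J(X',v,B)>5\epsilon,\ \sup_B|X'-X|<\eta\Big\},$$
and let $E'$ be the event in (15). By (9) and Lemma 3.7(1), we have $\mathcal D_{\hat v}\ge4\epsilon b$ on $E'$ for large $\lambda$.

If $E'$ is not empty, pick $\theta_1\in E'$ and set $g_0=g_{\hat v}(\theta_1)$. By (10), $n\|g_0\|^2\le Cb$. Choosing first $\eta$ small and then $\lambda$ large, (10) also gives $N_S(g_{\hat v}(\theta)-g_0)\le\epsilon b$ on $E'$. Lemma 2.2 with $x=y=\epsilon b$ proves (15).

Now put
$$\mathcal K_J=\{X\in\mathcal F:I_j(X)\le C_j\text{ for all }j\le J\},\qquad\mathcal K_\infty=\bigcap_J\mathcal K_J.$$
These sets are closed by Fatou's lemma. By Lemma 3.8 and a diagonal argument, every sequence $X_J\in\mathcal K_J$ has a subsequence converging to a point of $\mathcal K_\infty$. Hence $\mathcal K_\infty$ is compact, and it is covered by finitely many of the sets $O_X$. By the same subsequence property, these sets cover $\mathcal K_J$ for some finite $J$.

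Add the finitely many bounds (15) and the bounds of Lemma 3.8 for $j\le J$. ∎

## 4. Parametrizations for inclusions

### 4.1. Star-shaped set parametrization

Let $d\ge2$ and $\mathcal X=\mathbb S^{d-1}$, so that $m=d-1$. Fix $x_0\in D$ and $\kappa_1,\kappa_2>0$, and take $\Lambda$ large enough. As in [1, Section 4.1], put
$$A(\theta)=\{x_0+tz:z\in\mathbb S^{d-1},\ 0\le t\le e^{\theta(z)}\},\qquad\Phi(\theta)=(\kappa_11_{A(\theta)}+\kappa_2)|_D.$$

**Lemma 4.1.** *If $A(\theta_0)\subset D$, then Condition 1 holds with $\zeta=1/2$. The constant depends on $\theta_0$ only through an upper bound for $\|\theta_0\|_\infty$ and a lower bound for the distance from $A(\theta_0)$ to $\partial D$.*

*Proof.* Let $\pi(x)=(x-x_0)/|x-x_0|$ on $D'=D\setminus\{x_0\}$. The volume bound holds because $D$ is bounded. In polar coordinates,
$$\int_{\pi^{-1}B}|\Phi(\theta)-\Phi(\theta')|^2=\kappa_1^2\int_B\Big|\int_{\theta'(z)}^{\theta(z)}1_D(x_0+e^yz)\,(e^{y})^d\,dy\Big|\,dz.$$
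The inner integrand is bounded, which gives (1). It is bounded below when $|y-\theta_0(z)|\le c$, which gives (2). ∎

In this case $\alpha_*=2m\delta/(2\delta+m)$, which is less than $d-1$. We write $d_H$ for the Hausdorff distance.

**Theorem 4.2.** *Suppose that Condition 2 holds, that $\theta_0\in\mathcal S_\alpha(M)$, and that $A(\theta_0)\subset D$. Take the prior of Condition 3 with $\zeta=1/2$ and $\nu=\log n$, so that*
$$\rho=(\log n/n)^{\alpha/(\alpha+d-1)}.$$
*For every $k>0$ there is $C$ such that, for large $n$,*
$$\mathbb E\,\Pi\big(d_H(\partial A(\theta),\partial A(\theta_0))>C\rho\,\big|\,Y\big)\le n^{-k}.$$
*With probability at least $1-n^{-k}$, the posterior mean satisfies*
$$\big|E[\gamma|Y](x)-\gamma_0(x)\big|\le\kappa_1n^{-k}\qquad\text{whenever }\big||x-x_0|-e^{\theta_0(\pi(x))}\big|>C\rho.$$
*If $\alpha\ge1$ and $\theta_*$ is Lipschitz, no estimator of the boundary has a faster Hausdorff rate on the class $\mathcal T$ of Proposition 3.3.*

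*Proof.* The Hausdorff distance is at most $\|e^\theta-e^{\theta_0}\|_\infty$, so the first claim follows from Corollary 3.2(2).

Apply that corollary with $2k$ and use Markov's inequality. With probability at least $1-n^{-k}$, the posterior gives mass at least $1-n^{-k}$ to images that equal $\gamma_0$ outside the stated band. This proves the second claim.

For uniformly bounded and uniformly Lipschitz functions, $d_H(\partial A(\theta),\partial A(\theta'))\ge c\|\theta-\theta'\|_\infty$. The hypotheses in the proof of Proposition 3.3 are therefore $c\rho$-separated in $d_H$, which proves the last claim. ∎

Consider in particular the planar setting of [1], where $\theta_0\in H^\delta(\mathbb S^1)$ with $\delta>3/2$. We may take $\alpha=\delta-1/2$. The unscaled prior is then minimax optimal at every point over balls of $H^\delta$. Dividing it by $\sqrt{\log n}$ makes it minimax optimal in the Hausdorff distance.

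### 4.2. Multiple inclusions and general topology

Let $A_*$ be a smooth open set with closure in $D$, with any number of components and holes. Put $\mathcal X=\partial A_*$, with outer unit normal $\mathbf n$. For small $y_0$, the map $F(z,y)=z+y\mathbf n(z)$ embeds $\mathcal X\times[-y_0,y_0]$ in $D$. Call its image $D'$, and define
$$A(\theta)=(A_*\setminus D')\cup\{F(z,y):-y_0\le y\le y_0\tanh\theta(z)\},\qquad\Phi(\theta)=\kappa_11_{A(\theta)}+\kappa_2.$$

Put $\pi(F(z,y))=z$. The Jacobian of $F$ is bounded above and below, $\tanh$ is Lipschitz, and its derivative is bounded below on bounded sets. The calculation in Lemma 4.1 therefore gives Condition 1 with $\zeta=1/2$. The Hausdorff contraction rate of Theorem 4.2 holds for this parametrization, by the same proof.

## 5. Quantitative photoacoustic tomography problem

We take the test problem of [1, Section 5] under the assumptions made there. Let $d\in\{2,3\}$, let $D$ be smooth, and let $\mu$ be a known measurable diffusion coefficient, bounded above and away from zero. Let $g\in H^{3/2}(\partial D)$ satisfy $0<g_{\min}\le g\le g_{\max}$. The forward map is $\mathcal G(\gamma)=\gamma u$, where
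$$-\nabla\cdot\mu\nabla u+\gamma u=0\ \text{ in }D,\qquad u=g\ \text{ on }\partial D.$$

**Lemma 5.1.** *This forward map satisfies Condition 2.*

*Proof.* The proof of [1, Lemma 5.2] shows that $c\le u\le g_{\max}$, uniformly in $\gamma\in L^2_\Lambda(D)$. Let $u_i$ correspond to $\gamma_i$, and put $\psi=u_1-u_2\in H^1_0(D)$. In the notation of Condition 2,
$$\bar e=u_2e+\gamma_1\psi,\qquad-\nabla\cdot\mu\nabla\psi+\gamma_1\psi=-u_2e,\qquad-\nabla\cdot\mu\nabla\psi=-\bar e.$$

Since $2>d/2$, the Dirichlet solution operators of these two equations are uniformly bounded from $L^2$ to $L^\infty$ [24, Theorem 8.16]. Hence $\|\psi\|_\infty\le C\min(\|e\|,\|\bar e\|)$, and the first identity gives (3).

The solution operators are self-adjoint, so they are also bounded from $L^1$ to $L^2$. Thus $\|\psi\|\le C\|e\|_{L^1}$. As $\bar e=\gamma_1\psi$ where $e=0$, this gives (4). ∎

All results of Sections 3 and 4 therefore apply to this problem. For a planar inclusion with $C^2$ boundary and any $\delta\ge2$, the posterior locates the whole boundary to within $C(\log n/n)^{2/3}$.

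## 6. Conclusions

Under local continuity and stability estimates, the global contraction of push-forward Gaussian posteriors can be strengthened to contraction at every point, with exponential tails. For inclusions in photoacoustic tomography this gives the minimax pointwise and Hausdorff rates.

The constants come from a compactness argument and are not explicit. This includes the threshold in Corollary 3.4, which also requires known bounds $M$ and $C_\Phi$. We have not treated level set priors, for which (2) fails, or smoothing forward maps, for which (3) fails. Lemma 2.2 uses neither estimate and remains available in those settings.

## Appendix A. The rescaled precision operator

*Proof of Lemma 3.7.* By Seeley's theorem [25], $\mathcal L$ is a classical elliptic pseudodifferential operator of order $2\delta$, whose principal symbol is the $2\delta$-th power of the Riemannian norm. We use the standard calculus of such operators [26]. In particular, the kernel of $\mathcal L$ is $O(\operatorname{dist}^{-m-2\delta})$ off the diagonal.

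In a normal coordinate ball of fixed radius about $z$, the product of the volume density and $\mathcal L$ has a full symbol $\sigma(y,\xi)$. By compactness, these symbols are bounded in $S^{2\delta}_{1,0}$ uniformly in $z$, and
$$\big|\sigma(y,\xi)-|\xi|^{2\delta}\big|\le C\big(|y||\xi|^{2\delta}+(1+|\xi|)^{2\delta-1}\big).$$
Let $L_\ell$ have symbol $\sigma_\ell(x,\xi)=\ell^{2\delta}\sigma(\ell x,\xi/\ell)$. For all multi-indices $i,j$,
$$|\partial_x^i\partial_\xi^j\sigma_\ell|\le C_{ij}(\ell+|\xi|)^{2\delta-|j|},\qquad\big|\sigma_\ell-|\xi|^{2\delta}\big|\le C\ell(1+|x|)(1+|\xi|)^{2\delta}.\tag{16}$$

Let $v\in C_c^\infty(B_r)$ and $R\ge r+1$, and write $\theta=(\theta-\theta_\ell)+\theta_\ell$. For $\theta\in E$ and large $\lambda$, a change of variables and (8) give
$$\frac{c_{\hat v}(\theta)}b=\int_{B_R}\Big(X_\theta-\frac v2\Big)L_\ell v+O\Big(\|v\|_{L^1}\big(R^{1/8-2\delta}+\lambda^{-\zeta}\big)\Big),\tag{17}$$
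with a constant depending on $r$ but not on $R$.

The first error term is the integral of $(\theta-\theta_\ell)\mathcal L\hat v$ outside $\iota(B_R)$. It is bounded using the kernel estimate and the growth bound in the definition of $E$. The second error term comes from
$$\tau^{-2}\Big|\int\hat v\,\mathcal L\theta_\ell\Big|\le C\tau^{-2}a\,\ell^{m+\alpha-2\delta}\|v\|_{L^1}\le Cb\lambda^{-\zeta}\|v\|_{L^1},$$
where we used (5) and (8).

For fixed $v$, (16) shows that $L_\ell v\to Lv$ uniformly on $B_R$. Letting first $\lambda$ and then $R$ tend to infinity in (17) proves part 1.

For part 2, let $\chi\in C_c^\infty(B_2)$ equal $1$ on $B_1$. The operators with symbols $\chi(\xi)\sigma_\ell$ are uniformly bounded from $L^1$ to $L^\infty$. By (16), the symbols $(1-\chi(\xi))\sigma_\ell$ are bounded in $S^{2\delta}_{1,0}$, and for small $\ell$ they are uniformly elliptic over $B_{r+3}$.

The parametrix construction gives a bounded family $T_\ell$ of order $-2\delta$, with kernels supported in $|x-x'|\le1/2$ and with uniformly smoothing remainders. Then $v=T_\ell f$ belongs to $C_c^\infty(B_{r+1})$ and satisfies
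$$\|v\|_{H^\delta}+\|L_\ell v-f\|_{L^\infty(B_{r+2})}\le C.$$
Hence $\|v\|_\infty\le C$ and $|\int vL_\ell v|\le C$. Now apply (17) with $R=r+2$. ∎

## Appendix B. The Liouville theorem

*Proof of Lemma 3.9.* Choose $0\le\varphi\in C_c^\infty(B_{r_0})$, for a fixed $r_0$, whose translates $\varphi_k=\varphi(\cdot-k)$, $k\in\mathbb Z^m$, sum to $1$. Put
$$e_k=\|\varphi_kX\|_{H^\delta}^2+\int\varphi_k|X|^{2\zeta},\qquad e(R)=\sum_{|k|\le R}e_k.$$

*Step 1: polynomial growth.* Let $v\in C_c^\infty(k+B_{r_0+1})$ with $\|v\|_{H^\delta}\le1$. Then $\|v\|_\infty\le C$, and the hypothesis for $\pm v$ gives
$$\Big|\int X\,Lv\Big|\le C(1+|k|)^{1/4}.\tag{18}$$

Take the kernel of the Fourier multiplier $(1-\chi(\xi))|\xi|^{-2\delta}$, with $\chi$ as in Appendix A. Multiply it by a smooth cutoff that is supported in $B_1$ and equals $1$ near the origin. Let $T$ be convolution with the result. Then $T$ is bounded from $H^{-\delta}$ to $H^\delta$.

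The discarded part of the kernel is a Schwartz function. Hence $LT-I$ is convolution with a smooth function which, together with all its derivatives, is $O((1+|x|)^{-m-2\delta})$. For $f\in C_c^\infty(k+B_{r_0})$, apply (18) to a multiple of $Tf$ and use the growth bound on $X$. This gives
$$\Big|\int Xf\Big|\le C(1+|k|)^{1/4}\|f\|_{H^{-\delta}}.$$
By duality, $e_k\le C(1+|k|)^{1/2}$. Thus $X\in H^\delta_{\rm loc}$ and $e(R)=O(R^{m+1/2})$.

*Step 2: an energy inequality.* Let $\mathcal E(u,v)=\int(-\Delta)^{\delta/2}u\,(-\Delta)^{\delta/2}v$. The off-diagonal kernel bound for $L$ gives
$$|\mathcal E(\varphi_kX,\varphi_lX)|\le C(1+|k-l|)^{-m-2\delta}(e_k+e_l).$$

For large $r$, put $v=\sum_{|k|\le r}\varphi_kX$ and $B=B_{r+r_0}$. By Step 1 and mollification, the hypothesis extends to this $v$, with $\int X\,Lv$ read as $\sum_l\mathcal E(\varphi_lX,v)$. We have $v=X$ on $B_{r-r_0}$ and $|X-v|\le|X|$ everywhere. Hence
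$$\frac12\mathcal E(v,v)+\frac1K\int_B|X|^{2\zeta}\le C\sum_{||k|-r|\le2r_0}e_k+C\sum_{|k|\le r<|l|}\frac{e_k+e_l}{|k-l|^{m+2\delta}}.\tag{19}$$

The growth bound on $X$ gives $\|v\|_{L^2}^2\le Cr^{1/4}\int_B|X|^{2\zeta}$. Also, $\varphi_kv=\varphi_kX$ for $|k|\le r-2r_0$, and $\sum_k\|\varphi_kv\|_{H^\delta}^2\le C\|v\|_{H^\delta}^2$. So the left-hand side of (19) is at least $cr^{-1/4}e(r-2r_0)$.

*Step 3: averaging.* Average (19) over the integers $r\in[R,2R]$. The first sum on the right contributes at most $CR^{-1}e(4R)$.

In the second sum, a pair $(k,l)$ occurs for at most $|k-l|+1$ values of $r$. Since $2\delta>1$, the pairs with $|l|\le4R$ also contribute at most $CR^{-1}e(4R)$. For $|l|>4R$ we have $|k-l|\ge|l|/2$, and these pairs contribute at most
$$CR^{-2\delta}\sum_{i\ge0}2^{-i(m+2\delta)}e(2^iR).$$
For large $R$ we conclude that
$$e(R/2)\le CR^{-3/4}\sum_{i\ge0}2^{-i(m+2\delta)}e(2^iR).$$

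Thus $e(R)=O(R^t)$ with $t<m+2\delta$ implies $e(R)=O(R^{t-3/4})$. Starting from $t=m+1/2$, finitely many iterations give $e(R)\to0$. As $e$ is nonnegative and nondecreasing, it vanishes identically, and so $X=0$. ∎
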